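\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\let\eps=\varepsilon
\def\E{\operatorname{\mathbb{E}}}
\def\Diam{\operatorname{diam}}
\def\Complexes{{\mathbb{C}}}

\begin{document}

\title{On the range of Hoeffding's functional\\ in the complex case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_d$ be the set of values of $\E e^{Z-\E Z}$ over complex random
variables $Z$ of diameter at most~$d$. Isaev and McKay enclosed $S_d$ in a
disk and asked for its exact shape. We prove that three-point distributions
give all of $S_d$ for every~$d$. For $d\le d_*=3.2112\ldots$ two points
suffice, and we find the boundary in closed form. An equilateral triangle
shows that $d_*$ cannot be increased. As $d\to\infty$, the values that need
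three points lie within an angle $(3\pi+o(1))/d$ of the negative real axis,
and the constant $3\pi$ is sharp.
\end{abstract}

\section{Introduction}\label{intro}

For a bounded complex random variable $Z$, write $\Phi(Z)=\E e^{Z-\E Z}$ and
let $\Diam Z$ be the diameter of the support of~$Z$. In the real case the
range of $\Phi$ is known exactly.

\begin{lemma}[\cite{Hoeffding}]\label{Hoeff}
If $X$ is real and $\Diam X\le d$, then
\[
  1\le\Phi(X)\le\frac{e^d-1}{d}\exp\Bigl(\frac{d}{e^d-1}-1\Bigr)\le e^{d^2/8}.
\]
The middle inequality is an equality when $X$ is supported on $\{0,d\}$ and
$P(X=d)=1/d-1/(e^d-1)$.
\end{lemma}

Isaev and McKay~\cite{IM} proved that $\abs{\Phi(Z)-1}\le e^{d^2/8}-1$ for
complex $Z$ with $\Diam Z\le d$, and found the exact maximum of
$\abs{\Phi(Z)-1}$ for $d\le3.12$. Their inequality underlies the estimates
for complex martingales in~\cite{IM2}. The limit of all improvements to it is
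the set
\[
   S_d=\{\Phi(Z) \mid \Diam Z\le d\}.
\]
Let $S_d^{(k)}$ be the subset given by variables with at most $k$ atoms.
It was shown in~\cite{IM} that $S_d$ and $S_d^{(3)}$ have the same convex
hull, but plots indicated that $S_d^{(3)}$ need not be convex and need not
equal~$S_d^{(2)}$. The authors asked for an exact description of the boundary
of $S_d$, and whether $S_d^{(2)}$ and $S_d^{(3)}$ agree in the right
half-plane. We know of no later work on these questions.

Our first result removes the convex hulls.

\begin{thm}\label{three}
For every bounded complex random variable $Z$ there is a variable $Z'$,
supported on at most three points of the support of $Z$, with
$\Phi(Z')=\Phi(Z)$. In particular, $S_d=S_d^{(3)}$ for all~$d$.
\end{thm}

To describe the boundary, we take the real part of Hoeffding's extremal
probability. For $e^\zeta\ne1$, define
\[
  H(\zeta)=\frac1\zeta-\frac1{e^\zeta-1},\qquad
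  \Gamma(\zeta)=e^{-p\zeta}(1-p+pe^\zeta),\quad\text{where }p=\Re H(\zeta).
\]
Let $d_*=3.21120\ldots$ be the unique zero in $(\pi,2\pi)$ of the decreasing
function
\begin{equation}\label{dstar}
   \bigl(\tfrac{\sqrt3}{2}d-1\bigr)\cos\tfrac d2+e^{-\sqrt3\,d/2}.
\end{equation}
The following is our main theorem.

\begin{thm}\label{main}
Let $0<d\le3.5$.
\begin{itemize}
\item[(a)] The path $\Gamma(de^{i\theta})$, $0\le\theta\le\pi$, is a Jordan
curve, and $S_d^{(2)}$ is the closed region that it bounds.
\item[(b)] If $d\le d_*$, then $S_d=S_d^{(2)}$.
\item[(c)] If $d>d_*$, then some variable supported on an equilateral triangle
gives a real point of $S_d\setminus S_d^{(2)}$.
\end{itemize}
\end{thm}

So for $d\le d_*$, any bound on $\Phi(Z)$ in terms of $d$ need only be checked
for two-point variables. For example, we obtain the sharp complex replacement
for Hoeffding's inequality $\abs{\log\Phi(X)}\le d^2/8$.

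\begin{cor}\label{logcor}
If $\Diam Z\le d<\pi$, then $\Phi(Z)\ne0$ and the principal logarithm satisfies
\[ \abs{\log\E e^{Z-\E Z}}\le-\log\cos(d/2). \]
Equality holds when $Z$ is uniform on $\{\pm id/2\}$.
\end{cor}

This strengthens the bound $\abs{\Phi(Z)}\ge\cos(d/2)$, which follows from
Jensen's inequality and the familiar estimate for sums of vectors in a sector;
see~\cite{Barvinok}.

For large $d$ we can say where the third point is needed.

\begin{thm}\label{large}
For all sufficiently large $d$ the set $S_d\setminus S_d^{(2)}$ is nonempty, and
\[
  \sup\bigl\{\abs{\arg(-w)} \bigm| w\in S_d\setminus S_d^{(2)}\bigr\}
   =\frac{3\pi+o(1)}{d}\qquad(d\to\infty).
\]
\end{thm}

Thus the half-plane question has a positive answer for $d\le d_*$ and for all
sufficiently large~$d$. We do not settle it in between.

In Section~\ref{ss:three} we prove Theorem~\ref{three} and find necessary
conditions for a variable to reach a given value with the least diameter.
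Section~\ref{ss:two} treats two points and gives the example. The conditions
are applied to triangles of small diameter in Section~\ref{ss:small}, and of
large diameter in Section~\ref{ss:large}.

\section{Results}

\subsection{Three points suffice}\label{ss:three}

The Carath\'eodory principle~\cite{Hoeffding0,Pinelis}, which was used
in~\cite{IM}, yields three points when a linear functional is optimised.
To keep the complex value of $\Phi$ fixed we also use the maximum principle.

\begin{proof}[Proof of Theorem~\ref{three}]
Let $w=\Phi(Z)$. By Carath\'eodory's theorem applied to
$(\E Z,\E e^Z)\in\Complexes^2$, we may assume that the support is finite.
Suppose there are at least four atoms. Vary the probabilities of four of them,
keeping their sum and all other probabilities fixed. These probabilities range
over a tetrahedron, and $(m,M)=(\E Z,\E e^Z)$ is an affine function of them.
If this function is not injective, we can move to the boundary of the
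tetrahedron without changing~$(m,M)$.

Otherwise the image is a tetrahedron in a real hyperplane
$\Re(\alpha m+\beta M)=c$. The points of this hyperplane with $M=we^m$
correspond to the level set
\[ \{m\in\Complexes\mid\Re(\alpha m+\beta we^m)=c\} \]
of a harmonic function on $\Complexes$. By the maximum principle, such a set
has no bounded component. So again we reach the boundary of the tetrahedron
with $\Phi=w$. In both cases an atom has been removed, and we can repeat.
\end{proof}

Let $\delta(w)$ be the least diameter of a variable with $\Phi(Z)=w$, and let
$\delta_2(w)$ be the least among variables with at most two atoms. Both are
finite, since the uniform distribution on $\{0,\zeta\}$ gives
$\cosh(\zeta/2)$. Both are attained, by Theorem~\ref{three} and compactness.
Call $Z$ \textit{extremal} if it has two or three atoms and
$\Diam Z=\delta(\Phi(Z))$.

\begin{lemma}\label{cond}
Let $Z$ be extremal, with diameter $d$, atoms $z_j$ and probabilities~$p_j$.
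There is $\lambda\in\Complexes\setminus\{0\}$ such that, with
\[
  \mu=\lambda\E e^Z,\qquad g(z)=\lambda e^z-\mu,\qquad
  h(z)=\Re(\lambda e^z-\mu z),
\]
the following hold.
\begin{itemize}
\item[(a)] The numbers $h(z_j)$ have a common value $c$.
\item[(b)] $p_j\overline{g(z_j)}=\sum_k\omega_{jk}(z_j-z_k)$, where
$\omega_{jk}=\omega_{kj}\ge0$, and $\omega_{jk}=0$ unless $\abs{z_j-z_k}=d$.
\item[(c)] $h(z)<c$ whenever $\abs{z-z_j}<d$ for all $j$.
\item[(d)] $g(z_j)\ne0$ for all $j$.
\item[(e)] If there are three atoms, they form an acute triangle with at least
two sides of length $d$. The triangle with vertices $e^{z_j}$ is degenerate or
has the opposite orientation.
\end{itemize}
Parts (a) and (b) also hold for a variable with two atoms and
$\Diam Z=\delta_2(\Phi(Z))$.
\end{lemma}

\begin{proof}
Translating $Z$ only rescales $\lambda$, so assume $\E Z=0$ and put
$w=\Phi(Z)$. Adjoin finitely many fixed points $z$ as in (c), with probability
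zero. Then $Z$ locally minimises $D$ subject to $\abs{z_j-z_k}^2\le D$ for the
original atoms, $\Phi=w$, and the constraints on the probabilities. Here
\[
  \partial\Phi/\partial p_j=e^{z_j}-wz_j,\qquad
  \partial\Phi/\partial z_j=p_j(e^{z_j}-w).
\]
The Fritz John multiplier rule~\cite{MF}, which needs no constraint
qualification, gives (a), (b), and $h\le c$ at the adjoined points, with
multipliers that are not all zero. If $\lambda=0$, then (b) gives
$\sum\omega_{jk}\abs{z_j-z_k}^2=0$, and all the multipliers vanish. So we can
take $\abs\lambda=1$, and by compactness one $\lambda$ serves for all adjoined
points. As $h$ is harmonic and nonconstant, the inequality in (c) is strict.
The same argument without adjoined points proves the last sentence of the lemma.

If $g(z_j)=0$, then $z_j$ is a nondegenerate saddle of $h$, so $h$ exceeds $c$
in every small sector at $z_j$ of angle greater than $\pi/2$. But the region
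in~(c) has an angle of at least $2\pi/3$ at $z_j$. This proves~(d).

By (b) and (d), each atom is at distance $d$ from another, which gives the
first claim in~(e). Identify $\Complexes$ with $\mathbb R^2$. By (b), the
real-affine map $z_j\mapsto\overline{g(z_j)}$ has matrix $\Omega\Sigma^{-1}$,
where $\Sigma$ is the covariance matrix of $Z$ and
$\Omega=\sum_{j<k}\omega_{jk}(z_j-z_k)(z_j-z_k)^T$. Its determinant is
nonnegative, which gives the second claim.
\end{proof}

We will freely translate or conjugate $Z$, and multiply $\lambda$ by a
positive number.

\subsection{Two points, and the example}\label{ss:two}

Suppose $Z$ has atoms $0$ and $\zeta$, where $e^\zeta\ne1$, and
$P(Z=\zeta)=p$. Lemma~\ref{cond}(b) lets us take
$\lambda=1/(\zeta(e^\zeta-1))$, and then (a) says that $p=\Re H(\zeta)$.
Therefore
\begin{equation}\label{twopt}
  \abs\zeta=\delta_2(\Phi(Z))\quad\text{implies}\quad\Phi(Z)=\Gamma(\zeta).
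\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $\zeta=re^{i\theta}$ with $0<r\le3.5$, and write $H(\zeta)=p+i\tau$. The
series $\frac12-H(\zeta)=\sum_{k\ge1}2\zeta/(\zeta^2+4\pi^2k^2)$ shows that
$\abs{H-\frac12}$ and $\abs{\zeta H'}$ are greatest at $\zeta=3.5i$, where they
are less than $0.377$ and $0.62$. Hence $0<p<1$ and
\[
  J:=p(1-p)+\tau\,\partial_\theta p\ge\tfrac14-0.377^2+\tau^2-0.62\abs\tau>0.
\]
With $\lambda_0=e^{p\zeta}/(\zeta(e^\zeta-1))$, differentiation gives
\[
  \Re(\lambda_0\,r\partial_r\Gamma)=p(1-p),\qquad
  \lambda_0\,\partial_\theta\Gamma=iJ.
\]
So $\Gamma$ has positive Jacobian on the punctured disk.

We claim that $\arg(\Gamma-1)$ increases strictly with $\theta$. It is enough
to show that $\Re(\lambda_0(\Gamma-1))>0$. This quantity equals $-\chi(p)$,
where
\[
  \chi(t)=\Re\Bigl(\frac1\zeta\Bigl(\frac{e^{t\zeta}-1}{e^\zeta-1}-t\Bigr)\Bigr).
\]
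We have $\chi(0)=\chi(1)=0$, $\chi'(0)=-p$ and $\chi'(1)=1-p$. Also
$\chi''(t)=\Re(e^{(2t-1)\xi}\xi/\sinh\xi)$ with $\xi=\zeta/2$. Since
$\abs{\xi^{-1}\sinh\xi-1}<0.6$, the phase of the last expression is affine in
$t$ and stays in $(-3\pi/2,3\pi/2)$. So $\{t\in[0,1]\mid\chi''(t)>0\}$ is an
interval. Hence $\chi'$ changes sign once and $\chi<0$ on $(0,1)$, proving
the claim.

Now $\Gamma(-\zeta)=\Gamma(\zeta)$ and $\Gamma(\zeta)-1\sim\zeta^2/8$ as
$\zeta\to0$. By continuity in $r$, our path is closed and winds once around~1,
so it is a Jordan curve that is star-like about~1. By the winding number,
$\Gamma$ takes every value inside the curve on the disk $\abs\zeta\le d$
(with $\Gamma(0)=1$). By \eqref{twopt} and the openness of $\Gamma$, the compact
set $S_d^{(2)}$ has no boundary point outside the curve. Hence it has no point
there at all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
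As the curve is star-like about 1, the least real point of $S_d^{(2)}$ is
$\Gamma(id)=\cos(d/2)$. Put $R=\sqrt3\,d/2$. Let $Z=-R$ with probability $q$,
and $Z=\pm id/2$ with probability $(1-q)/2$ each. Then $\Diam Z=d$ and
\[ \Phi(Z)=e^{qR}\bigl((1-q)\cos(d/2)+qe^{-R}\bigr). \]
The derivative at $q=0$ is \eqref{dstar}, which is negative for $d>d_*$. So
$\Phi(Z)<\cos(d/2)$ for small $q>0$.
\end{proof}

\subsection{Small diameter: proof of Theorem~\ref{main}(b)}\label{ss:small}

Since $S_{d_*}^{(2)}$ is closed and $\Phi(tZ)\to\Phi(Z)$ as $t\to1$, it is
enough to show that no extremal variable has three atoms and diameter
$d<d_*$. Suppose there is one. By Lemma~\ref{cond}(e), after conjugating if
necessary, its atoms $A,B,C$ can be labelled in one of two ways.
\begin{itemize}
\item[] \textit{Type I}: $\abs{C-A}=\abs{C-B}=d$ and $\Im B\le\Im C\le\Im A$.
\item[] \textit{Type II}: $A-B=de^{i\theta}$ and $A-C=de^{i(\theta-\gamma)}$,
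where $0<\gamma<\pi/3$ and $\gamma<\theta<\pi$.
\end{itemize}
Equilateral triangles are of Type I. We first dispose of most of Type~II.

\begin{lemma}\label{typeII}
In Type II we have $\Im(A-B)>\pi$ and $\sin\gamma>0.6$.
\end{lemma}

\begin{proof}
\textit{Step 1: $d>2.8$.} We use the known fact that $e^z-1$ is star-like on
$\abs z\le2.8$, and include a proof. We need the harmonic function
$\Re(z/(e^z-1))$ to be positive on $\abs z=2.8$. For $z=x+iy=2.8e^{i\phi}$ with
$y\ge0$, it has the sign of $x\cos y+y\sin y-xe^{-x}$. This is clearly positive
for $x\le0$. For $x>0$ we have $0\le y-\phi\le1.41$, so it is at least
$2.8\cos1.41-1/e>0$. Consequently, if $d\le2.8$, then $\arg(e^{z-A}-1)$ turns
in the same direction as $z-A$, and by less than $\pi$, along the arc from $B$
to $C$ centred at~$A$. This contradicts Lemma~\ref{cond}(e).

\smallskip
\textit{Step 2: the equations.} Take $B=0$, $A=\zeta=x+iy$ and $C=-u+iY$. With
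$t=1-\cos\gamma$ and $x'=x+u=\Re(A-C)$, we have
\[
  u=y\sin\gamma-xt\ge dt,\qquad Y=x\sin\gamma+yt,\qquad u^2+Y^2=2d^2t.
\]
Scale so that $\lambda e^{i\theta}=-e^{is}$ with $s$ real, and put
$K(z)=-e^{i\theta}g(z)=e^{z+is}+\mu e^{i\theta}$. By Lemma~\ref{cond}(b,d),
$K(B)>0$, $K(C)=qe^{i\gamma}$ with $q>0$, and $-K(A)$ is a positive combination
of $1$ and $e^{i\gamma}$. Thus $\mu e^{i\theta}=m-i\sin s$ for a real $m$, and
\[
  K(B)-K(A)=e^{is}(1-e^\zeta)=\abs{e^\zeta-1}e^{i\psi},\qquad0<\psi<\gamma.
\]
The equations $h(A)=h(B)$ and $h(C)=h(B)$ become
\begin{gather}
  md=\abs{e^\zeta-1}\cos(\theta-\psi),\quad\text{so that}\quad
  m\ge x\abs{e^\zeta-1}/d^2,\label{mbound}\\
  qx'+d^2(mt+\sin\gamma\sin s)=x(m+\cos s).\label{level}
\end{gather}
Put $\alpha=Y-\gamma$. The real part of $K(C)e^{-i\gamma}=q$ is
$q=e^{-u}\cos(\alpha+s)+m\cos\gamma-\sin s\sin\gamma$, and the imaginary part is
\begin{equation}\label{imag}
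  e^{-u}\sin(\alpha+s)=m\sin\gamma+\sin s\cos\gamma.
\end{equation}
Substituting for $q$ in \eqref{level}, we get
\begin{equation}\label{key}
  (x'e^{-u}\cos\alpha-x)\cos s+mW+V\sin s=0,
\end{equation}
where $W=u+(d^2-x')t$ and $V=(d^2-x')\sin\gamma-x'e^{-u}\sin\alpha$.

For $\abs{\Im z}\le\pi$, the argument of $(e^z-1)/z=\int_0^1e^{\tau z}d\tau$
lies between $0$ and $\Im z$. So if $y\le\pi$ then
$\theta\le\arg(e^\zeta-1)\le\pi$, and we may take
$0<s<\pi+\gamma-\theta$. If $y>\pi$, then $\abs x<0.666$ and
$y-\pi\le0.0697-0.155x^2$. Also $\arg(1-e^\zeta)$ vanishes at $y=\pi$, and its
$y$-derivative
\[ \frac12+\frac{\sinh x}{2(\cosh x-\cos y)} \]
lies in $(0,\frac12+0.251x^+]$, where $x^+=\max(x,0)$. So in this case we may
take $-0.04<s<\gamma$, and
\begin{equation}\label{sbound}
  -\tan s\le T(x):=0.035+0.018x^+-0.077x^2.
\end{equation}

\smallskip
\textit{Step 3: two estimates for $x\ge0$.} For fixed $x$, the ratio
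$\abs{e^\zeta-1}/\abs\zeta$ decreases for $0\le y\le2\pi$, as its square is
proportional to $(\sinh^2\frac x2+\sin^2\frac y2)/(x^2+y^2)$. Also $x'\le d$, and
$(d-1)/d^2$ decreases for $d\ge2$. So we may increase $d$ to $d_*$ in the
lower bound for $mW$ given by~\eqref{mbound}. This yields
\begin{equation}\label{mW}
  mW\ge m_*(W_0+0.344Y^2),
\end{equation}
where $W_0=u+0.344u^2$ and $m_*=0.0969\,x\,(e^x-\cos\sqrt{d_*^2-x^2}\,)$.
The cosine is less than $-0.995$ for $x\le1$, and less than $-0.8$ for $x\le2$.

Next, $1-(1+u)e^{-u}\le0.2W_0$. Indeed, the difference of the two sides
vanishes at $0$, and exceeds $0.001$ at its only local minimum with $u>0$,
which is near $1.18$. Hence
\begin{equation}\label{xe}
  x'e^{-u}-x\ge
  \begin{cases}(1-x)ue^{-u}-0.2xW_0,&0\le x\le1,\\
   -(x-0.8)W_0,&x\ge1.\end{cases}
\end{equation}

\smallskip
\textit{Step 4: $s<0$, and hence $y>\pi$.} Suppose $s\ge0$. Let
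$\phi=\arg(1-e^C)\in(-\frac\pi2,\frac\pi2)$. Since $\Im(K(C)-K(B))>0$, we have
$\sin(s+\phi)<0$. If $Y\le0$, then
$0\le\phi\le\arg(-C)=\theta-\frac\gamma2-\frac\pi2$, so $0\le s+\phi<\pi$, which
is impossible. Thus $Y>0$ and $\phi<0$, and then $s<-\phi<\pi/2$.

If $x\le0$, then $Y>0$ gives $x'>0$ and $\abs x<d\sin(\gamma/2)$. Also
\[
 \abs{e^\zeta-1}(t+\abs x/d^2)\le(1+e^{-\abs x})(\tfrac12+\abs x/2.8^2)\le1.
\]
So \eqref{mbound} and \eqref{level} give
$qx'+d^2\sin\gamma\sin s\le\abs x(1-\cos s)\le\abs x\sin s$, which is false.
Thus $x>0$ and $m>0$.

Since $e^{-u}\le e^{-2.8t}\le\cos\gamma$, equation \eqref{imag} forces
$\alpha>0$. As $d^2\sin\gamma=xY+yu\ge x'Y$, we get
$V\ge x'(Y-\sin\gamma-\alpha)\ge0$. So \eqref{key} implies
\[ \Lambda:=x'e^{-u}\cos\alpha-x+mW\le0. \]
We have $x'\sin\gamma-Y=t\,\Im(A-C)\ge0$, so $\alpha\le Y(1-1/x')$ and $x'>1$.
Therefore
\[
  x'e^{-u}(1-\cos\alpha)\le e^xY^2\,\frac{(x'-1)^2e^{-x'}}{2x'}\le0.0371\,e^xY^2,
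\]
the fraction being greatest at $x'=1+\sqrt2$.

For $x\ge1$ we have $0.344m_*>0.0371e^x$ and $m_*>x-0.8$, as one sees from
$m_*\ge0.0969x(e^x+0.8)$ for $x\le2$ and $m_*\ge0.0969x(e^x-1)$ for $x\ge2$.
So \eqref{mW} and \eqref{xe} give $\Lambda>0$, a contradiction.

For $0<x<1$ we have $u<2.79$ and
\begin{equation}\label{slack}
  m_*-0.2x\ge0.0969x^2-0.0067x,
\end{equation}
whence $(m_*-0.2x)W_0\ge-0.0003(1-x)u$. Moreover
\[
  0.0371e^x-0.344m_*\le e^x(0.0371-0.0333x)-0.0331x\le0.04(1-x),
\]
since the middle expression minus the last is concave, with a negative maximum
near $x=0.27$. Therefore
\[ \Lambda\ge(1-x)(ue^{-u}-0.04Y^2-0.0003u). \]
We have $Y/u\le\tan(\frac\pi6+\arcsin\frac1{2.8})$, so $Y^2\le1.52u^2$. This
makes the right side positive for $u\le2$. For $u\ge2$ we use
$Y^2\le d^2-u^2<10.32-u^2$, noting that $ue^{-u}+0.04u^2$ is increasing there
and exceeds $0.43$ at $u=2$. Again $\Lambda>0$, a contradiction.

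\smallskip
\textit{Step 5: $\sin\gamma>0.6$.} Suppose not, so that $t\le0.2$ and
$\tan(\gamma/2)\le1/3$. Write $\alpha=x\sin\gamma-\alpha_0$, where
$\alpha_0=\gamma-yt$. As $\pi<y<d_*$, we have
$0\le\alpha_0\le\min(0.161,\sin\gamma)$. Let $\Lambda_1$ be the left side of
\eqref{key} divided by $u\cos s$. We show that $\Lambda_1>0$.

First let $x\ge0$. Then $(\pi-x/3)\sin\gamma\le u\le1.927$ and
$V\le(d^2-x'(1-e^{-u}))\sin\gamma$. We also have
$\alpha^2\le x^2\sin^2\gamma+\alpha_0^2$ and
$\frac12x'e^{-u}\sin^2\gamma\le0.0432u$. By \eqref{sbound}--\eqref{xe},
\[
 \Lambda_1\ge(1-x)e^{-u}+(m_*-0.2x)\frac{W_0}u-0.0432x^2
    -\frac{x'e^{-u}\alpha_0^2}{2u}-\frac VuT(x).
\]
Using \eqref{slack} and $x<0.666$, we bound the terms as follows.
\[
\begin{array}{c|cccc}
 & e^{-u}\ge & (m_*-0.2x)W_0/u\ge & x'e^{-u}\alpha_0^2/(2u)\le & V/u\le\\ \hline
 u\le1.5 & 0.223 & 0.0969x^2-0.0102x & 0.02 & 3.54\\
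 u\ge1.5 & 0.1455 & 0.1469x^2-0.0112x & 0.0042 & 2.96
\end{array}
\]
The two rows give $\Lambda_1\ge0.079-0.297x+0.326x^2$ and
$\Lambda_1\ge0.037-0.21x+0.331x^2$. Both quadratics have negative discriminant.

Now let $x=-a<0$. Then $\pi\sin\gamma\le u\le1.927+0.2a$, and $\abs\alpha$ is at
most both $0.161+0.6a$ and $(1+a)\sin\gamma$. Considering the two signs of
$x'=u-a$ separately, we get $V\le(d^2+a)\sin\gamma\le3.5u$. Since
$W=u\cos\gamma+(d^2+a)t$ and $\abs{e^\zeta-1}\le2$, \eqref{mbound} gives
\[
  -\frac{mW}{\cos s}\le\frac{2au}{\cos s}
  \Bigl(\frac{\cos\gamma}{\pi^2}+\frac{1.068\tan(\gamma/2)}\pi\Bigr)
  \le0.39\,au\le a(1-e^{-u}).
\]
As $x'e^{-u}\cos\alpha-x\ge ue^{-u}\cos\alpha+a(1-e^{-u})$, we obtain
\[
 \Lambda_1\ge e^{-u}\cos\alpha-3.5\,T(x)\ge0.021-0.044a+0.24a^2>0.
\]
In each case we have contradicted \eqref{key}.
\end{proof}

The remaining triangles include the one that determines $d_*$, so the
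estimates for them have to be tight.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Translate so that $A=\xi$ and $B=-\xi$, and write $\xi=a+ib=ire^{-i\kappa}$
with $r>0$, $\abs\kappa<\pi/2$ and $b=\frac\pi2+\eps$. Put $r_*=d_*/2$,
$R_*=\sqrt3\,r_*$ and $\eps_*=r_*-\frac\pi2$. The definition of $d_*$ says that
\begin{equation}\label{tight}
  e^{-R_*}=(R_*-1)\sin\eps_*.
\end{equation}
Numerically, $R_*=2.7809\ldots$, $e^{-R_*}=0.06197\ldots$ and
$\sin\eps_*=0.03479\ldots$. If $\eps\ge0$ then $\abs a<0.3326$.

In Type I, $C=X+iY=\pm i\rho\xi$, where $\rho\ge\sqrt3$ and
$\abs Y=\rho\abs a\le b$. The orientation of the image triangle is the sign of
\[
  \Im\bigl((e^C-e^B)\overline{(e^A-e^B)}\bigr)=\sin2b-e^XN_0,\qquad
  N_0=e^a\sin(b-Y)+e^{-a}\sin(b+Y).
\]
Suppose $C=-i\rho\xi$, so that $X=\rho b>\abs a$. If $\eps<0$ then
$N_0\ge e^{-\abs a}\sin2b>0$, and if $\eps\ge0$ then $N_0>0\ge\sin2b$. In both
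cases the orientation is preserved, contrary to Lemma~\ref{cond}(e). So
$C=i\rho\xi$ and $\sin2b\le e^{-\rho b}N_0$. If $\eps\le0$, then
$N_0\le2\cosh a\sin b$, so $\cos b\le e^{-\rho b}\cosh a\le e^{-2b/\sqrt3}$.
This forces $b>1.3$.

In both types we can now write $C=(-\sigma+i\rho)\xi$. Type I has $\sigma=0$.
By Lemma~\ref{typeII}, Type II has $\eps>0$, $\sigma=2\cos\gamma-1\in(0,0.6)$
and $\rho=\sqrt{3-2\sigma-\sigma^2}>1.2$.

Let $P_A=\xi g(A)$, $P_B=-\xi g(B)$ and $P=P_A+P_B=2\lambda\xi\sinh\xi$. By
Lemma~\ref{cond}(b,d), $\Re P>0$ and $\Im P_A\ge0\ge\Im P_B$. Define
\[
  U=\frac{e^C}{\xi\sinh\xi}+\frac\sigma\xi-\Bigl(\frac1\xi+i\rho\Bigr)\coth\xi.
\]
Since $P_A-P_B=P\coth\xi-2\mu\xi$, the equation
$2h(C)=(1-\sigma)h(A)+(1+\sigma)h(B)$ becomes
\[ \Re(PU)=\rho\,\Im(P_A-P_B)\ge\rho\abs{\Im P}. \]
We will contradict this by showing that $\abs{\Im U}<\rho$ and $\Re U<0$.

Write $\cosh(a+i\eps)=Ne^{i\phi}$, so that $\cos\eps\le N\le\cosh a$ and
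$\tan\phi=\tanh a\tan\eps$. Then $\coth\xi=c_1+ic_2$ with
$c_1=\sinh a\cosh a/N^2$ and $c_2=\sin\eps\cos\eps/N^2$. Put $L=\rho b$ and
$\alpha=\rho a+\kappa-\phi-b\sigma$. Direct calculation gives
\begin{align}
 F:=-rN\,\Re U&\ge e^{-L-a\sigma}\cos\alpha+\frac{a^2-Na\sigma}{r}
     -(r\rho-\cos\kappa)\sin\eps^+,\label{F}\\
 \abs{\Im U}&\le\frac{e^{-L-a\sigma}}{rN}+\frac{\sigma+\abs{c_2}}r
     +\abs{c_1}\Bigl(\rho-\frac{\cos\kappa}r\Bigr).\label{ImU}
\end{align}

First suppose $\eps\le0$. Then $\sigma=0$, $b>1.3$, $\abs\kappa\le\pi/6$,
$\abs{c_1}\le1$ and $\abs{c_2}\le\abs{\tan\eps}<0.28$. So \eqref{ImU} gives
$\abs{\Im U}\le0.09+0.22+\rho-0.53<\rho$. Also $\abs\alpha\le(\rho+1.05)\abs a$
and $\frac12e^{-1.3\rho}(\rho+1.05)^2<0.41$, so \eqref{F} gives
$F\ge e^{-L}+(0.62-0.41)a^2>0$.

Now suppose $\eps>0$. Then $\abs{c_1}<0.33$ and $L>1.884$, so
$\abs{\Im U}\le0.53+0.33\rho<\rho$. Put
\[
  \eta=r_*-b>a^2/(2r_*),\qquad
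  \Delta=r_*\bigl(\sqrt3-\sqrt{3-2\sigma-\sigma^2}\,\bigr).
\]
In Type I we have $L\le\sqrt{d_*^2-b^2}\le R_*+0.58\eta$, and in Type II we have
$L\le R_*-\Delta$. Thus $L<2.802$. We can write $\alpha=\nu a-b\sigma$ with
$L+0.929\le b\nu\le L+1$. Into \eqref{F} we substitute the bounds
\begin{gather*}
  e^{-a\sigma}\cos\alpha\ge1-\tfrac12\alpha^2-a^+\sigma,\qquad
  \sin\eps\le\sin\eps_*-0.999\eta,\\
  r\rho-\cos\kappa=L-1+(r-b)(\rho+1/r)\le L-1+0.772a^2.
\end{gather*}
(For $a<0$ and $\abs\alpha>\pi/2$, the first of these uses
$e^{-a\sigma}<\pi/2$.) This gives
\[
  F\ge F_0+\Bigl(e^{-L}(b\nu a-a^+)-\frac{Na}r\Bigr)\sigma
     +\bigl(0.595-\tfrac12e^{-L}\nu^2\bigr)a^2+0.883\eta,
\]
where $F_0=e^{-L}(1-1.29\sigma^2)-(L-1)\sin\eps_*$. On our range of $L$,
\[
  \tfrac12e^{-L}\nu^2\le0.257,\qquad e^{-L}(b\nu-1)\ge0.165,\qquad
  e^{-L}b\nu\le0.44,
\]
while $0.62\le N/r\le0.673$. Hence
\begin{equation}\label{F0}
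  F\ge F_0-0.508a^+\sigma+0.588a^2+0.08\eta\ge F_0-0.11\sigma^2+0.08\eta,
\end{equation}
where we have used $0.803\eta\ge0.25a^2$.

The function $F_0$ is convex and decreasing in $L$. In Type I, \eqref{tight}
gives $F_0\ge-0.097\cdot0.58\eta$, so $F>0$. In Type II it gives
\[
  F_0\ge e^{-R_*}\bigl(e^\Delta(1-1.29\sigma^2)-1\bigr)+\Delta\sin\eps_*.
\]
The power series of $\Delta$ in $\sigma$ has nonnegative coefficients, so
\[ \Delta\ge\Delta_0:=0.926\sigma+0.617\sigma^2+0.2\sigma^3+0.13\sigma^4. \]
On $[0,0.6]$ we have $\Delta_0''<2.58$, so $\Delta_0+\log(1-1.29\sigma^2)$ is
concave. It vanishes at $0$ and exceeds $0.21$ at $0.6$, so it is at least
$0.35\sigma$. Therefore $F_0\ge0.0537\sigma+0.0214\sigma^2\ge0.11\sigma^2$, and
\eqref{F0} again gives $F>0$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{logcor}]
By Theorem~\ref{main}(b) we may assume that $Z$ has atoms $0$ and $\zeta$, with
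$\abs\zeta\le d$ and $P(Z=\zeta)=p\in(0,1)$. Then $\Phi(tZ)\ne0$ for
$0\le t\le1$. Its continuous logarithm $f$ has $f(0)=f'(0)=0$ and
\[
  \abs{f''(t)}=\frac{\abs\zeta^2}
   {4\bigl|\cosh\frac12\bigl(t\zeta+\log\frac p{1-p}\bigr)\bigr|^2}
  \le\frac{d^2}{4\cos^2(td/2)}.
\]
Integrate twice, and note that the principal logarithm has the least modulus
of all branches.
\end{proof}

\subsection{Large diameter: proof of Theorem~\ref{large}}\label{ss:large}

\begin{proof}[Proof of the upper bound]
Let $w\in S_d\setminus S_d^{(2)}$, so that $\delta(w)\le d<\delta_2(w)$. The
representation $w=\cosh(\zeta/2)$ shows that $\abs w\to\infty$ with~$d$. Define
$L>1$ by $\abs w=e^{L-1}/L$. With $p=1/L$, Rouch\'e's theorem gives a solution
of $pe^{(1-p)\zeta}+(1-p)e^{-p\zeta}=w$ within $1/L$ of $L+i\arg w/(1-p)$. So
$\delta_2(w)\le L+O(1/L)$. On the other hand, Lemma~\ref{Hoeff} shows that
\begin{equation}\label{width}
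  \Phi(Z)=w\quad\text{implies}\quad\Diam\Re Z\ge L-O(1/L).
\end{equation}
Hence $\delta(w)=d-O(1/d)$, and we may replace $d$ by $\delta(w)$.

An extremal $Z$ for $w$ has three atoms. Let $z_0=0$ be the leftmost and $z_1$
the rightmost, so that $\Re z_1=d-O(1/d)$ and $\Im z_1=O(1)$. Scale so that
$\mu=e^{-i\beta}$. Then $\abs\lambda\le1/\abs w=O(de^{-d})$.

Suppose $\abs{z_2-z_1}=d$. Then $\Re z_2\le d/2+O(1)$, so
$\abs{g(z_2)-g(0)}=O(de^{-d/2})\abs{z_2}$. But $\abs{g(0)}\to1$, and the angle
of the triangle at $0$ has cosine $\min(\abs{z_1},\abs{z_2})/(2d)$. So
Lemma~\ref{cond}(b) gives $\Re((g(z_2)-g(0))z_2)\ge\abs{z_2}^2/(3d)$, a
contradiction.

Therefore $z_j=de^{i\theta_j}$ and $g(z_j)=q_je^{-i\theta_j}$ with $q_j>0$, for
$j=1,2$. Here $\theta_1=O(1/d)$ and $\abs{\theta_1-\theta_2}<\pi/3$. Since
\begin{equation}\label{balance}
  p_0(e^{-i\beta}-\lambda)=p_1q_1e^{-i\theta_1}+p_2q_2e^{-i\theta_2},
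\end{equation}
$\beta$ lies between $\theta_1$ and $\theta_2$, up to an exponentially small
error. Solving $h(z_j)=h(0)$ for $q_j$, we find
$\lambda e^{z_j}=de^{-i\theta_j}Q(\theta_j)$, where
\[
  Q(\theta)=\frac{\cos(\theta-\beta)}{\cos\theta}
   +\frac1d\Bigl(e^{i(\theta-\beta)}-\frac{\cos\beta-\Re\lambda}{\cos\theta}\Bigr).
\]
Both $\abs{Q(\theta_j)}$ are bounded away from $0$ and $\infty$, so
$\Re z_2=d-O(1)$. Hence $\vartheta:=\max(\abs{\theta_2},1/d)=O(d^{-1/2})$, and
$Q'/Q=\beta+i/d+O(\vartheta/d)$ between $\theta_1$ and $\theta_2$. Put
$\gamma=\theta_1-\theta_2$ and $\bar\theta=(\theta_1+\theta_2)/2$. For some
integer $n$,
\[
  2id\,e^{i\bar\theta}\sin(\gamma/2)=z_1-z_2
   =2\pi in+\gamma\bigl(\beta-i+i/d+O(\vartheta/d)\bigr).
\]
The real part gives $\bar\theta=O(\vartheta/d)$, so $\vartheta=O(1/d)$. The real
and imaginary parts now give
\[
  d\bar\theta=-\beta+O(d^{-2}),\qquad\gamma\,(d+1+O(1/d))=2\pi n.
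\]
Relabel so that $\gamma>0$, and hence $n\ge1$. If $n\ge2$, then $z_1-2\pi i$
and $z_2+2\pi i$ both lie in the region of Lemma~\ref{cond}(c). The values of
$h$ there are $c\pm2\pi\sin\beta$, which is impossible. So $n=1$.

It follows that $\abs\beta\le\pi/d+O(d^{-2})$ and
$\Im z_1+\theta_1=\pi-\beta+O(d^{-2})$. As $Q(\theta_1)=1+O(d^{-2})$, we have,
modulo $2\pi$,
\[ \arg\E e^Z=\arg(\mu/\lambda)=\pi-2\beta+O(d^{-2}). \]
Since $q_j=d+O(1)$, equation \eqref{balance} gives $p_0=1-O(1/d)$ and
$\Im\E Z=\beta+O(d^{-2})$. Thus $\arg(-w)=-3\beta+O(d^{-2})$, and
$\abs{\arg(-w)}\le3\pi/d+O(d^{-2})$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $k\in(0,1)$, and put $v_\pm=-(k\pm1)\pi$ and $x_0=\sqrt{d^2-\pi^2}$. Let
$z_\pm$ be the points of modulus $d$ in the right half-plane with
$\Im z_\pm=\pm\pi+v_\pm/d$. Then
$\Re z_\pm=x_0\mp\pi v_\pm/d^2+O(d^{-3})$. Let $Z=z_\pm$ with probabilities
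$(1\pm k)/(2d)$, and $Z=0$ otherwise. For large $d$ we have $\Diam Z=d$.

Under the weights $(1\pm k)/2$, the numbers $v_\pm$ have mean $-2k\pi$ and
variance $(1-k^2)\pi^2$, and the numbers $\pm v_\pm$ have mean $-(1+k^2)\pi$.
So $w=\Phi(Z)$ satisfies
\begin{align*}
  \arg(-w)&=-3k\pi/d+O(d^{-2}),\\
  \log\abs w&=x_0-1-\log x_0+\frac{(1+3k^2)\pi^2}{2d^2}+O(d^{-3}).
\end{align*}

Suppose that $w\in S_d^{(2)}$. By \eqref{twopt} and \eqref{width},
$w=\Gamma(x+iy)$ with $x^2+y^2\le d^2$ and $x=d-O(1/d)$. The corresponding
probability is $p=1/d+O(d^{-3})$, and $w=pe^{(1-p)(x+iy)}(1+O(de^{-d}))$.
Comparing arguments gives $\abs y\ge\pi+(1-3k)\pi/d+O(d^{-2})$, so
$x\le x_0+(3k-1)\pi^2/d^2+O(d^{-3})$. Since $\log p+(1-p)x\le x-1-\log x$, we get
\[
  \log\abs w\le x_0-1-\log x_0+\frac{(3k-1)\pi^2}{d^2}+O(d^{-3}).
\]
This is false for large $d$, because
$\frac12(1+3k^2)-(3k-1)=\frac32(1-k)^2>0$. So $w\in S_d\setminus S_d^{(2)}$, and
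letting $k\to1$ completes the proof.
\end{proof}

\subsection{Conclusions}

Two questions remain for intermediate diameters. We have shown that
$S_d\ne S_d^{(2)}$ for $d_*<d\le3.5$ and for all sufficiently large $d$, and we
expect it for every $d>d_*$.

The half-plane question of~\cite{IM} is now confined to a bounded interval of
diameters beginning at~$d_*$. We expect a positive answer there too, but with
little room to spare. Numerically, for $\abs\zeta=5$ with $\Re\zeta>0$ and
$\Im\zeta=2.2$, the point $\Gamma(\zeta)$ has argument about $100^\circ$, and
Lemma~\ref{cond}(c) already fails near $\zeta e^{-i\pi/3}$.

\begin{thebibliography}{9}

\bibitem{Barvinok}
A.~Barvinok, \textit{Combinatorics and Complexity of Partition Functions},
Springer, 2016.

\bibitem{Hoeffding0}
W.~Hoeffding, The extrema of the expected value of a function of independent
random variables, \textit{Ann. Math. Statist.} \textbf{26} (1955) 268--275.

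\bibitem{Hoeffding}
W.~Hoeffding, Probability inequalities for sums of bounded random variables,
\textit{J. Amer. Statist. Assoc.} \textbf{58} (1963) 13--30.

\bibitem{IM}
M.~Isaev and B.\,D.~McKay, On a bound of Hoeffding in the complex case,
\textit{Electron. Commun. Probab.} \textbf{21} (2016); arXiv:1603.00613.

\bibitem{IM2}
M.~Isaev and B.\,D.~McKay, Complex martingales and asymptotic enumeration,
\textit{Random Structures Algorithms} \textbf{52} (2018) 617--661;
arXiv:1604.08305.

\bibitem{MF}
O.\,L.~Mangasarian and S.~Fromovitz, The Fritz John necessary optimality
conditions in the presence of equality and inequality constraints,
\textit{J. Math. Anal. Appl.} \textbf{17} (1967) 37--47.

\bibitem{Pinelis}
I.~Pinelis, On the extreme points of moments sets,
\textit{Math. Methods Oper. Res.} \textbf{83} (2016) 325--349.

\end{thebibliography}

\end{document}
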